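# When Generalized Linear Programming Solves the Dual Without Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Magnanti, Shapiro and Wagner [11] proved that generalized linear programming, or Dantzig-Wolfe decomposition, solves the dual of an arbitrary mathematical programming problem whenever its shadow prices $u^K$ have a convergent subsequence. Their theorem has two halves. The master values $d^K$ decrease to the dual value $d$, and the Lagrangean bounds $L(u^K)$ come arbitrarily close to $d$ from below. Both halves are needed if the method is to stop with a guarantee.

Gugenheim and Shapiro [6] asked what remains when there is no interior solution to bound the prices. They settled the first half for one constraint and gave an example in which $d^K$ stays above $d$. In that example, however, $L(u^K)$ still tends to $d$. This paper determines, for any number of constraints, how much of the second half survives.

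We assume continuous data on a compact set and a feasible first master problem. Let $m$ be the number of constraints $g(x)\le 0$, and let $q$ be the dimension of the cone of vectors $r\ge0$ such that $rg(x)\ge0$ for all $x$. When $q>0$, every master problem has many optimal prices. We call the chosen prices *small* if their norms are, up to constants, the least possible. There are four cases.

- If $q=0$, the usual constraint qualification holds for the convexified problem, and every choice of prices solves the dual.
- If $q=m$, small prices solve the dual, even when $d^K$ has the wrong limit (Theorem 2).
- If $q=m-1$, small prices solve the dual provided $d^K\to d$ (Theorem 3). For $m\ge2$ the proviso cannot be dropped.
- If $1\le q\le m-2$, no rule that selects prices from the columns generated so far solves the dual of every problem. For each rule there is a problem on which $d^K=d$ from the start and yet $L(u^K)\to-\infty$ (Theorem 4). Neither randomization nor a prescribed vanishing tolerance in the master problem prevents this.

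Thus, with two constraints, small prices close the gap between the bounds exactly when the master values have the right limit. With three constraints, no rule has this property. We also give a curvature condition under which the property holds for any $m$ (Theorem 5). Finally, we deduce from a theorem of Ewald, Larman and Rogers [5] that $d^K\to d$ for every feasible right hand side, after almost every perturbation of the constraints by multiples of the objective (Theorem 6).

The usual analyses of the equivalent cutting plane method, from Kelley [8] to Lan [9], confine the prices to a bounded set. Proximal and level bundle methods can converge without a dual solution [1, 2], but they do not use optimal master prices. Selecting among the optimal prices is an established practical device [13], and our results give its reach when the constraint qualification fails.

## 2. Review

We use the notation of [6]. The primal problem is

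$$v=\min\{f(x): g(x)\le0,\ x\in X\}, \tag{P}$$

where $X\subseteq R^n$ is non-empty and compact, and $f:X\to R$ and $g:X\to R^m$ are continuous. The dual problem is

$$d=\sup_{u\ge0}L(u),\qquad L(u)=\min_{x\in X}L(u,x),\qquad L(u,x)=f(x)+ug(x). \tag{D}$$

The function $L$ is concave and Lipschitz continuous, and $d\le v$. By the equivalence of convexification and dualization [11], $d$ is the least value of $z$ over the points $(y,z)$ with $y\le0$ in the convex hull of $\{(g(x),f(x)):x\in X\}$. We write $|\cdot|$ for the Euclidean norm and put $D=\max f-\min f$.

Given $x^1,\dots,x^K$, let $f_k=f(x^k)$ and $g^k=g(x^k)$. The master problem is

$$d^K=\max_{u\ge0}\min_{k\le K}L(u,x^k)=\min\Big\{\sum_k\lambda_kf_k:\ \sum_k\lambda_kg^k\le0,\ \sum_k\lambda_k=1,\ \lambda\ge0\Big\}. \tag{1}$$

A *run* starts from finitely many points for which the minimization in (1) is feasible. At iteration $K$ it selects $u^K$ in the polyhedron $U^K$ of optimal prices, and then a point $x^{K+1}$ minimizing $L(u^K,x)$. It stops if $L(u^K)=d^K$. Let $d^\infty\ge d$ be the limit, or last value, of $d^K$.

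The run *solves the dual* if $\sup_KL(u^K)=d$. A run that stops does so. The *gap* $d^K-\max_{J\le K}L(u^J)$ tends to zero exactly when the run solves the dual and $d^\infty=d$.

**Theorem 1 (Dantzig [3], Magnanti, Shapiro and Wagner [11]):** If a subsequence of the prices converges to $u^*$, then $d^\infty=d=L(u^*)$. In particular, the run solves the dual.

Let $z^K$ be the point of least norm in $U^K$. The prices are *small* if, for some constant $\Gamma$,

$$|u^K|\le\Gamma(1+|z^K|)\quad\text{for all }K.$$

Minimizing any fixed norm over $U^K$ gives small prices. For example, one may minimize $\sum_iu_i$ by a second linear program. For $m=1$ this is the choice made in [6].

Define the convex cone

$$A=\{r\ge0:\ rg(x)\ge0\text{ for all }x\in X\},\qquad q=\dim A.$$

We will use two observations repeatedly.

(a) If $r\in A$, a feasible $\lambda$ in (1) gives positive weight only to columns with $rg^k=0$.

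(b) If $g^{K+1}=0$ at some iteration $K$, then $L(u^K)=f_{K+1}\ge v\ge d$. The run then solves the dual, and $x^{K+1}$ solves (P).

The case $q=0$ is classical. Suppose that, along a subsequence, $|u^K|\to\infty$, $u^K/|u^K|\to w$ and $x^{K+1}\to\bar x$. The master constraints give $wg^k\ge0$ for each $k$, so $wg(\bar x)\ge0$. Optimality of $x^{K+1}$ gives $wg(x)\ge wg(\bar x)$ for all $x$, so $w\in A$. Hence the prices are bounded when $q=0$, and Theorem 1 applies.

In the next section, $r$ denotes a point of the relative interior of $A$, scaled so that

$$r+w\in A\quad\text{whenever } w\in\operatorname{span}A,\ |w|\le1. \tag{2}$$

## 3. Solution of the Cases q = m and q = m − 1

The case $q=m$ includes all problems with $g\ge0$ on $X$. For these, the equality $v=d$ is a case of Wang's theorem [14].

**Theorem 2:** Suppose $q=m$ and the prices are small. Then the run solves the dual, $v=d$, and the closure of $\{x^k\}$ contains an optimal solution of (P).

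Proof: By (2), $rg(x)\ge|g(x)|$ on $X$. By (a), $d^K$ is the least $f_k$ among the columns with $g^k=0$. All the conclusions therefore hold if the run stops or the prices are bounded, since then the run solves the dual and $d^\infty=d$. They also hold in situation (b). We exclude these cases.

Let $\rho_K$ be the least of the non-zero numbers $|g^k|$, $k\le K$. Then $(D/\rho_K)r\in U^K$. Since the prices are small, $\rho_K|u^K|\le C$ for some constant $C$, and since they are unbounded, $\rho_K\to0$.

Thus $|g^{K+1}|<\rho_K$ for infinitely many $K$. Among these, take a subsequence along which $x^{K+1}\to\bar x$ and $w^K=g^{K+1}/|g^{K+1}|$ converges. Then $g(\bar x)=0$. For $I<K$ in the subsequence, the master constraints give $u^Kg^{I+1}\ge-D$. Therefore

$$u^Kg^{K+1}=|g^{K+1}|\,u^Kw^I+|g^{K+1}|\,u^K(w^K-w^I)\ \ge\ -D\frac{|g^{K+1}|}{|g^{I+1}|}-C|w^K-w^I|.$$

Letting $K\to\infty$ and then $I\to\infty$ gives $\liminf u^Kg^{K+1}\ge0$ along the subsequence. Hence

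$$d\ \ge\ \liminf L(u^K)\ \ge\ f(\bar x)\ \ge\ v\ \ge\ d.\qquad ||$$

For $q<m$, a combination of columns can force the prices to grow even though no single $g^k$ is close to zero. The next lemma describes the column of largest weight in that combination. We write $\ell_k(u)=L(u,x^k)-d$.

**Lemma 1:** Suppose the prices are small, $d^K=d$ for all $K\ge N$, and the run does not solve the dual. Then $|z^K|$ is non-decreasing for $K\ge N$ and tends to infinity, and $\sup\{L(u):u\in U^N\}=d$. Moreover, for each large $K$ there is an index $p=p(K)$, with $N<p\le K$, such that:

(i) $\ell_p(u^K)\to0$ as $K\to\infty$;

(ii) $|z^K|\,r'g^p\to0$ for each $r'\in A$;

(iii) for each $\hat u\in U^N$, $|\ell_p(\hat u)|\le m(d-L(\hat u))$ for all large $K$.

Proof: For $K\ge N$,

$$U^K=\{u\in U^N:\ \ell_k(u)\ge0,\ N<k\le K\}.$$

These sets decrease, so $|z^K|$ is non-decreasing. It is unbounded, since otherwise the prices would be bounded and Theorem 1 would apply.

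A vector $u\ge0$ with $L(u)\ge d-\varepsilon$ violates each inequality defining $U^N$ by at most $\varepsilon$. By Hoffman's theorem [7], the distance to a non-empty polyhedron is at most a constant times the largest violation of its inequalities. Since $L$ is Lipschitz, its supremum over $U^N$ is $d$.

The optimality conditions for $z=z^K$ give

$$z=\sum_{N<k\le K}\lambda_kg^k+\nu,$$

where $\lambda_k\ge0$, $\lambda_k\ell_k(z)=0$, and $\nu(u-z)\ge0$ for all $u\in U^N$. By Carathéodory's theorem we may assume that at most $m$ of the $\lambda_k$ are positive. Their sum $\Lambda$ is positive as soon as $z^K\ne z^N$. Put $\mu_k=\lambda_k/\Lambda$ and $\beta_K=|z|^2/\Lambda$. For every $u\in U^N$,

$$\sum_k\mu_k\ell_k(u)\ \le\ \frac{z(u-z)}{\Lambda}\ \le\ \beta_K\Big(\frac{|u|}{|z|}-1\Big). \tag{3}$$

The left side is at least $L(u)-d$. Fixing $u$ and letting $K\to\infty$ gives $\limsup\beta_K\le d-L(u)$. Hence $\beta_K\to0$.

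Choose $p$ with $\mu_p\ge1/m$. At $u=u^K$, all terms on the left of (3) are non-negative, so

$$0\le\ell_p(u^K)\le m\beta_K|u^K|/|z|\to0.$$

This is (i). The point $u=z+|z|r'$ lies in $U^N$, and there the terms are $\mu_k|z|\,r'g^k\ge0$. So $|z|\,r'g^p\le m\beta_K|r'|$, which gives (ii).

At $u=\hat u$, the right side of (3) is negative for large $K$, and every $\ell_k(\hat u)$ is at least $L(\hat u)-d$. This gives (iii). ||

**Theorem 3:** Suppose $q=m-1$, the prices are small, and $d^\infty=d$. Then the run solves the dual.

Proof: Suppose instead that $L(u^K)\le d-\delta$ for all $K$, where $\delta>0$. Let $e$ be a unit vector orthogonal to $A$, and put $\tau_k=eg^k$ and $\sigma_k=rg^k$. By (2),

$$|ug^k-(ue)\tau_k|\le|u|\,\sigma_k\quad\text{for all }u\in R^m. \tag{4}$$

We first show that only finitely many $\sigma_k$ vanish. Otherwise, take a subsequence of iterations with $\sigma_{K+1}=0$ along which $x^{K+1}\to\bar x$ and $t_K=u^Ke$ has a limit $t\in[-\infty,\infty]$. By (4), $g^{K+1}=\tau_{K+1}e$ on this subsequence. For $I<K$ in it,

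$$f_{I+1}+t_K\tau_{I+1}\ge d,\qquad f_{K+1}+t_K\tau_{K+1}\le d-\delta.$$

If $t$ is finite, these inequalities contradict each other in the limit. If not, we may suppose $t=+\infty$, replacing $e$ by $-e$ if necessary. The first inequality then gives $\tau_{I+1}\ge0$ throughout the subsequence, and the second gives $f_{K+1}\le d-\delta$ and $\tau_{K+1}\to0$. Thus $\bar x$ is feasible and $f(\bar x)<d$, which is impossible.

Choose an iteration $N$ such that $\sigma_k>0$ for $k>N$. By (a), $d^K$ is constant for $K\ge N$, so it equals $d$ and Lemma 1 applies. Part (ii) implies $p(K)\to\infty$.

Fix $\hat u\in U^N$ with $m(d-L(\hat u))\le\delta/8$, and put $s_J=(u^J-\hat u)e$. For $N\le J\le K$ we have $|u^J|\le\Gamma(1+|z^K|)$. By Lemma 1 there is an $N'$ such that, for $K\ge N'$, $p=p(K)$ and $N\le J\le K$, each of

$$|\ell_p(u^K)|,\qquad|\ell_p(\hat u)|,\qquad|u^J-\hat u|\,\sigma_p$$

is at most $\delta/8$. Applying (4) to $u^J-\hat u$ gives

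$$|\ell_p(u^J)-s_J\tau_p|\le\delta/4.$$

We use this at $J=K$, and again at $J=p-1$, where column $p$ was generated and $\ell_p(u^{p-1})\le-\delta$. For every $K\ge N'$ we obtain

$$|s_K\tau_{p(K)}|\le\tfrac38\delta,\qquad|s_{p(K)-1}\tau_{p(K)}|\ge\tfrac34\delta. \tag{5}$$

Let $T_K=|\tau_{p(K)}|$ and $J(K)=p(K)-1$. The numbers $T_K$ are bounded, and they are positive by (5). Also $J(K)<K$ and $J(K)\to\infty$. Choose $N''\ge N'$ so that $J(K)\ge N'$ for $K>N''$. Comparing the second inequality of (5) at $K$ with the first at $J(K)$ gives

$$T_K\ge2\,T_{J(K)}\qquad(K>N'').$$

By induction, $T_K\ge\min\{T_J:N'\le J\le N''\}>0$ for all $K\ge N'$. So $\liminf T_K$ is positive, finite, and at least twice itself. This is a contradiction. ||

When $m\le2$, the only possible values of $q$ are $0$, $m-1$ and $m$.

**Corollary 1:** Suppose the prices are small. If $m=1$, the run solves the dual. If $m=2$, the gap tends to zero if and only if $d^\infty=d$.

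## 4. Three Counter Examples

The following convex quadratic programs show that none of the hypotheses of Theorem 3 can be omitted. Each has $v=d=0$.

*Small prices cannot be replaced by basic ones.* Take $X=[0,1]^2$, $f(x)=-x_1-x_2$ and $g(x)=(x_1^2,x_2^2)$, so that $q=m=2$. Start from the origin. The subproblem always returns a point with $x_1>0$. Hence $d^K=0$, and $U^K$ has a vertex with $u_2=0$. These vertices give $L(u^K)\le-1$ at every iteration. Adding a constraint function identically equal to $-1$ gives the same behavior with $q=m-1$.

*The condition $d^\infty=d$ is needed.* Take

$$X=[0,1]\times[-1,2],\qquad f(x)=x_2^2-x_1,\qquad g(x)=(x_1^2+x_2,\ x_1^2-x_2).$$

Here $A$ is the ray through $(1,1)$. With $s=u_1+u_2$ and $t=u_1-u_2$,

$$L(u,x)=sx_1^2-x_1+x_2^2+tx_2.$$

Start from $(0,-1)$ and $(0,2)$. The first master maximizes $\min\{1-t,\,4+2t\}$, giving the value $2$ at $t=-1$. Every later point has $x_1>0$, so its constraint can be met by increasing $s$. For every choice of prices, therefore, $d^K=2$, $t=-1$ and $L(u^K)\le-1/4$. Adding zero constraint functions extends the example to $q=m-1$ for every $m\ge2$.

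*Prices of least sum can fail with three constraints.* Take

$$X=\{(y,\xi_1,\xi_2):\ y\ge0,\ y+|\xi_1|+|\xi_2|\le1\},$$

$$f=-y,\qquad g=(y^2-\xi_1,\ \ y^2+\xi_1-\xi_2,\ \ y^2+\xi_2),$$

and start from the origin, so that $d^K=0$. Here $A$ is the ray through $(1,1,1)$. Use the coordinates $s=u_1+u_2+u_3$, $t_1=u_1-u_2$ and $t_2=u_2-u_3$. Then

$$L(u,x)=sy^2-y-t_1\xi_1-t_2\xi_2,$$

and $u\ge0$ whenever $s\ge4$ and $|t_1|,|t_2|\le1$.

Let $s_0=4$ and $s_{j+1}=s_j^2$. Round $j=0,1,\dots$ consists of two iterations. Put $i=1$ for even $j$ and $i=2$ for odd $j$. Both prices of the round have $s=s_j$ and $t_{3-i}=0$. The first has $t_i=1-2/s_j$, and the second has the opposite sign.

The two subproblems return $y=1/s_{j+1}$ and $\xi_i=\pm(1-y)$. Together, the two new master constraints read

$$(1-y)|t_i|\le sy^2-y. \tag{6}$$

All these prices are optimal in their master problems. The second price of a round satisfies the constraint just added, because $y\le1/16$ and $|t_i|\ge1/2$. Condition (6) holds in round $j+1$, where $s=1/y$ and $t_i=0$. It also holds in all later rounds, where $s\ge1/y^2$ and $|t_i|\le1$.

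Finally, (6) forces $s\ge s_{j+1}$. From round 1 on, each price thus minimizes $u_1+u_2+u_3$ over $U^K$. Yet $L(u^K)\le-1/2$ for all $K$.

## 5. The General Case

In the last example, other optimal prices would have succeeded. We now show that no way of choosing them works in general.

A *selection rule* chooses $u^K\ge0$ from the points and columns generated so far and from its own earlier choices, possibly at random. We place no restriction on the computation it performs or the size of its prices. Given tolerances $\varepsilon_K\ge0$, we require only that

$$\min_{k\le K}L(u^K,x^k)\ge d^K-\varepsilon_K. \tag{7}$$

**Theorem 4:** Let $1\le q\le m-2$, let $\varepsilon_K\to0$ be a prescribed sequence, and let $0<\rho<1$. For every selection rule satisfying (7) there is a problem (P), with $m$ constraints and $\dim A=q$, and an optimal solution $x^1$, such that the run started from $x^1$ satisfies

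$$d^K=d=v=0\ \text{ for all }K,\qquad L(u^K)\to-\infty$$

with probability at least $1-\rho$. For a deterministic rule this is certain. Every subproblem in such a run has a unique solution.

One may take $X$ to be a compact convex subset of $R^4$, with $f$ and $g$ affine. Alternatively one may take $X=[0,1]$, with $f$ and $g$ infinitely differentiable if all $\varepsilon_K=0$.

Proof: We first treat $m=3$ and $q=1$.

*The columns.* Let $e_1,e_2,e_3$ be the unit vectors. Given positive numbers $\alpha_j$, $\beta_j$ and $H_j$, put $a_0=e_3$, $c_0=e_2$, $a_1=\alpha_0e_1$, and for $j\ge1$,

$$c_j=-H_ja_j+\beta_jc_{j-1},\qquad a_{j+1}=-\beta_jc_{j-1}+\alpha_ja_{j-1}. \tag{8}$$

Equivalently,

$$\beta_jc_{j-1}=H_ja_j+c_j,\qquad\alpha_ja_{j-1}=H_ja_j+c_j+a_{j+1}. \tag{9}$$

Let $C_j$ be the cone generated by $a_{j-1},c_{j-1},a_j$. Then $C_1=R^3_+$, and $C_j\subseteq C_{j+1}$ by (9). The three generators of each $C_j$ are therefore linearly independent. The dual cones are closed, non-zero and decreasing, so they share a unit vector $r\ge0$.

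This vector is not orthogonal to all of $a_j,c_j,a_{j+1}$. The second equation of (9), and then the first, give

$$ra_j>0,\qquad rc_j>0\qquad\text{for all }j. \tag{10}$$

Put $\gamma_k=2^{-k}+\sup_{K\ge k}\varepsilon_K$ and $H_j=4^j(j+\gamma_2+3)$. The columns of the problem are

$$(f_1,g^1)=(0,0),\qquad(f_{2j},g^{2j})=(-\gamma_{2j},a_j),\qquad(f_{2j+1},g^{2j+1})=(-\gamma_{2j+1},c_j)\quad(j\ge1).$$

By (10), every master problem formed from an initial segment of this list has value zero. Condition (7) then implies

$$u^Kg^k\ge2^{-k}\qquad(2\le k\le K). \tag{11}$$

*The parameters.* Present the columns to the rule in this order. Once the first $K$ are fixed, choose $M_K\ge1$, non-decreasing in $K$, such that $|u^K|>M_K$ has probability at most $\rho2^{-K}$. Put $\eta_K=2^{-K-4}/M_K$. Choose $\alpha_0$ after $M_1$, $\beta_j$ after $M_{2j}$, and $\alpha_j$ after $M_{2j+1}$, so small that

$$H_1\alpha_0\le\eta_1,\qquad H_{j+1}\beta_j|c_{j-1}|\le\tfrac12\eta_{2j},\qquad H_{j+1}\alpha_j|a_{j-1}|\le\tfrac12\eta_{2j+1}. \tag{12}$$

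Write $\hat a$ for $a/|a|$. By (8), we may take $\beta_j$ and $\alpha_j$ small enough that also

$$|\hat c_j+\hat a_j|\le10^{-j},\qquad|\hat a_{j+1}+\hat c_{j-1}|\le10^{-j}\qquad(j\ge1). \tag{13}$$

It follows from (8) and (12) that $|a_1|\le\eta_1$, that $|g^k|\le2\eta_1$ for all $k$, and that

$$|a_i|,\ |c_i|\le2\eta_{2j}\qquad(i>j\ge1). \tag{14}$$

*The problem.* The columns tend to the first one, so they form a compact set. We may take $X$ to be its convex hull, with $f$ and $g$ the coordinate functions.

Alternatively, let $X=[0,1]$, $x^1=0$ and $(f,g)=\sum_{k\ge2}\varphi_k\cdot(f_k,g^k)$. Here $\varphi_k$ is a fixed smooth non-negative bump, rescaled to $[1/(k+1),1/k]$, which attains its maximum $1$ only at a point $x^k$. If all $\varepsilon_K=0$, the columns are $O(2^{-k})$, so the sum is infinitely differentiable.

In both versions, a column whose Lagrangean value is strictly less than that of every other column gives the unique solution of the subproblem.

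Since $\gamma_k\to0$, (10) gives $L(sr)\to0$ as $s\to\infty$. Hence $d=v=0$, and $r\in A$.

By (13), the vectors $\hat a_j$ with odd and with even indices converge to limits within $1/4$ of $e_1$ and $-e_2$ respectively. These limits are linearly independent, and the corresponding $\hat c_j$ converge to their negatives. Every element of $A$ is orthogonal to both limits. So $\dim A=1$.

*The run.* With probability at least $1-\rho$, we have $|u^K|\le M_K$ for every $K$. We show that on this event column $K+1$ is the unique minimizer at $u=u^K$. By induction, the actual run then presents the columns in the assumed order.

Let $K=1$. Column 2 has value at most $-\gamma_2+1/32$. Every other column has value at least $-\gamma_3-1/16$, which is larger because $\gamma_2-\gamma_3\ge1/8$.

Let $K=2j$. By (8), (11) and (12),

$$uc_j\le-H_j4^{-j}+1=-j-\gamma_2-2.$$

Every other column has $ug^k\ge-1$, by (11) and (14).

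Let $K=2j+1$. By (9), (11) and (12),

$$ua_{j+1}=-H_j\,ua_j-uc_j+\alpha_j\,ua_{j-1}\le-j-\gamma_2-2.$$

The next column satisfies $uc_{j+1}=-H_{j+1}\,ua_{j+1}+\beta_{j+1}\,uc_j\ge-1$. All remaining columns have $ug^k\ge-1$, by (11) and (14).

In the last two cases, column $K+1$ has value at most $-j-\gamma_2-2$, while all others have value at least $-\gamma_2-1$. This proves the claim and shows that $L(u^K)\to-\infty$.

*Other values of $m$ and $q$.* Carry out the construction with $q-1$ further constraint functions identically $0$, and $m-q-2$ identically $-1$. At any price, these subtract the same non-negative amount from every value $L(u,x)$. So (11) still holds for the first three components, the minimizers are unchanged, and $L(u^K)$ can only decrease. The new cone $A$ is the product of the old ray, $R_+^{q-1}$ and $\{0\}$. ||

The construction uses only bounds on the size of the prices. If all $\varepsilon_K=0$ and $M_K$ exceeds the norms of $z^K$ and of all vertices of $U^K$, a single problem defeats the least norm prices and every sequence of basic prices.

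For $m=3$, the proof never uses the sign of $u^K$. Putting $h=-L$, we obtain a statement about unconstrained minimization. Consider any deterministic method that is told $\inf h=0$ and always moves to a point where all earlier linearizations of $h$ are non-positive. There is a convex Lipschitz function on $R^3$ for which this method produces values tending to $+\infty$.

This applies to the full memory version of Polyak's method, which converges when a minimizer exists [4, 12]. Polyak's step with no memory does not fail in this way. If $\pi$ is the subgradient at $u$, that step reduces $|u-\hat u|^2$ by at least $h(u)(h(u)-2h(\hat u))/|\pi|^2$ for every $\hat u$. Its values therefore cannot stay above a positive constant.

Theorem 4 concerns the worst case for given $m$ and $q$. Individual problems behave well under a curvature condition on

$$\Delta(u)=\max_{x\in X}\,(-ug(x)).$$

**Theorem 5:** Suppose $A$ contains a strictly positive vector $r$ near which $\Delta$ is twice continuously differentiable, with a Hessian of constant rank. If the prices are small and $d^\infty=d$, the run solves the dual.

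Proof: Since the master is feasible, $\Delta\ge0$ on $R^m_+$, and $A$ is its zero set there. So $r$ minimizes the convex function $\Delta$, and $\nabla\Delta(r)=0$. If $rg(x)=0$, then $-g(x)$ is a subgradient at $r$, and hence $g(x)=0$.

Suppose the run does not solve the dual. By (b), every generated column has $rg^k>0$. By (a), $d^K$ is constant, so Lemma 1 applies.

Let $W$ be the kernel of the Hessian at $r$. By the constant rank theorem applied to $\nabla\Delta$, the set $A$ is near $r$ a manifold with tangent space $W$. Being convex, it coincides there with $r+W$. The Hessian is positive definite on $W^\perp$. By Taylor's formula, $\Delta(r+w)$ therefore lies between two positive multiples of $\operatorname{dist}(w,W)^2$ when $|w|\le\lambda_0$, for some $\lambda_0>0$.

Sublinearity gives $\Delta(r+\lambda_0w)\le\lambda_0\Delta(w)$. Hence there is a constant $C$ with

$$\Delta(r+\lambda w)\le C\lambda^2\Delta(w)\qquad(|w|=1,\ 0<\lambda\le\lambda_0).$$

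Let $p=p(K)$ and $u=u^{p-1}$. Taking $w=u/|u|$ gives

$$-ug^p\le|u|\,rg^p/\lambda+C\lambda\,\Delta(u),$$

which also holds if $u=0$. The first term on the right tends to zero by Lemma 1(ii). Since $x^p$ minimizes $L(u,x)$, we have $\Delta(u)\le D-ug^p$. For $C\lambda<1$ it follows that

$$\limsup_K(-ug^p)\le C\lambda D/(1-C\lambda).$$

Letting $\lambda\to0$ gives $\liminf_K ug^p\ge0$. Also $rg^p\to0$, so every limit point of $x^p$ is feasible and $\liminf_K f_p\ge d$. Thus $\liminf_K L(u^{p-1})\ge d$, a contradiction. ||

For example, let $X$ and a continuous map $g^0$ be semialgebraic. A semialgebraic function is twice continuously differentiable, with a Hessian of locally constant rank, outside a closed set of measure zero. For almost every $r>0$, all minimizers of $rg^0(x)$ therefore share one value $b$ of $g^0$, and $g=g^0-b$ satisfies the curvature hypothesis of Theorem 5.

It remains to see how restrictive the condition $d^\infty=d$ is. Ewald, Larman and Rogers [5] proved that the directions of the line segments in the boundary of a convex body form a set of measure zero on the unit sphere. This has the following consequence.

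**Theorem 6:** For almost every $\theta\in R^m$, the following holds for all $b\in R^m$. If the constraints of (P) are replaced by $g(x)+\theta f(x)-b\le0$, every run with a feasible first master problem has $d^\infty=d$. If also $m\le2$ and the prices are small, the gap tends to zero.

Proof: The second assertion follows from the first and Corollary 1. For the first, we may assume $f$ is not constant. For each positive integer $N$,

$$Z_N=\operatorname{conv}\{(g(x),f(x)):x\in X\}+\big([0,N]^m\times\{0\}\big)$$

is a convex body. For almost every $\theta$, none of these bodies has a boundary segment in the direction $(-\theta,1)$. Fix such a $\theta$ and any $b$.

If the new problem has $q=0$, Theorem 1 applies. Otherwise, take $r\ne0$ in its cone $A$. Suppose two feasible convex combinations of columns have different costs $z_1$ and $z_2$. For large $N$, both points $(b-\theta z_i,z_i)$ lie in $Z_N$. They also lie on its supporting hyperplane $r(y+\theta z)=rb$. They thus span a boundary segment in the excluded direction.

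All feasible convex combinations therefore have the same cost, and $d^K=d$ for every $K$. ||

Theorem 4 leaves room for tolerances that depend on the observed gap, as in the level method [10]. Suppose $u^K$ is the least norm price satisfying (7), with $\varepsilon_K$ equal to half the difference between $d^K$ and the best earlier bound. If $d^\infty=d$ and $\sup_K L(u^K)=d-\delta<d$, the right side of (7) tends to $d-\delta/2$. A fixed price then satisfies (7) for all large $K$, so the prices are bounded. Along a convergent subsequence, (7) contradicts $L(u^K)\le d-\delta$. This method therefore solves the dual for every $m$ whenever $d^\infty=d$, which no rule using optimal master prices can do for $m\ge3$.

The problems built in Theorem 4 depend on the rule and are not semialgebraic. We do not know whether some rule using optimal master prices solves the dual in every run with semialgebraic data and $d^\infty=d$.

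## References

[1] Brännlund, U., K. C. Kiwiel and P. O. Lindberg, "A Descent Proximal Level Bundle Method for Convex Nondifferentiable Optimization," Operations Research Letters, 17, pp. 121-126, 1995.

[2] Correa, R. and C. Lemaréchal, "Convergence of Some Algorithms for Convex Minimization," Mathematical Programming, 62, pp. 261-275, 1993.

[3] Dantzig, G. B., Linear Programming and Extensions, Princeton University Press, 1963.

[4] Devanathan, N. and S. Boyd, "Polyak Minorant Method for Convex Optimization," Journal of Optimization Theory and Applications, 203, 2024.

[5] Ewald, G., D. G. Larman and C. A. Rogers, "The Directions of the Line Segments and of the r-Dimensional Balls on the Boundary of a Convex Body in Euclidean Space," Mathematika, 17, pp. 1-20, 1970.

[6] Gugenheim, E. and J. F. Shapiro, "Generalized Linear Programming Without Constraint Qualification," Working Paper OR 115-82, Operations Research Center, MIT, 1982.

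[7] Hoffman, A. J., "On Approximate Solutions of Systems of Linear Inequalities," Journal of Research of the National Bureau of Standards, 49, pp. 263-265, 1952.

[8] Kelley, J. E., "The Cutting-Plane Method for Solving Convex Programs," Journal of the Society for Industrial and Applied Mathematics, 8, pp. 703-712, 1960.

[9] Lan, G., "Complexity of Stochastic Dual Dynamic Programming," arXiv:1912.07702, 2019.

[10] Lemaréchal, C., A. Nemirovskii and Y. Nesterov, "New Variants of Bundle Methods," Mathematical Programming, 69, pp. 111-147, 1995.

[11] Magnanti, T. L., J. F. Shapiro and M. H. Wagner, "Generalized Linear Programming Solves the Dual," Management Science, 22, pp. 1195-1203, 1976.

[12] Polyak, B. T., "Minimization of Unsmooth Functionals," USSR Computational Mathematics and Mathematical Physics, 9(3), pp. 14-29, 1969.

[13] Rousseau, L.-M., M. Gendreau and D. Feillet, "Interior Point Stabilization for Column Generation," Operations Research Letters, 35, pp. 660-668, 2007.

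[14] Wang, H., "On the Relationship Between a Non Convex Problem and its Convex Relaxation," Wellesley College, 1980, as quoted in [6].
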